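# OPTIMAL RATES FROM ALMOST PREDICTABLE SIGNS: THE WRITE COMPLEXITY OF SMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how predictable the signs of an optimizer's updates can be before convergence suffers. The SignXOR scheme codes each sign vector against the previous one, which is cheap when nearly every sign reverses. We observe that this amounts to changing few weights per iteration, and we call the change of one weight a *write*. For convex objectives on $\mathbb R^d$ that are smooth in the $\ell_p$-norm, $2\le p\le\infty$, we propose LazyXOR. It attains the optimal rate $T^{-1-2/p}$, plus the usual noise term of SGD, with $O(dT^{1/2+1/p}\log T)$ writes in place of $dT$. In particular, in the $\ell_\infty$ geometry of sign descent the rate $1/T$ is reached while the average weight changes only $\tilde O(\sqrt T)$ times. LazyXOR allows heterogeneous workers, takes no local steps and compresses both directions of communication. We prove a matching lower bound in high dimension for all randomized methods, even if they write arbitrary real numbers. Accuracy $\varepsilon$ therefore costs $\tilde\Theta(d/\sqrt\varepsilon)$ writes for every $p$, although for $p>2$ it cannot be reached in $\tilde O(1/\sqrt\varepsilon)$ iterations.

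## 1 INTRODUCTION

Sign-based compression reduces a gradient to one bit per coordinate (Seide et al., 2014; Bernstein et al., 2018; Karimireddy et al., 2019). Going below one bit requires signs that can be predicted. The paper *Compressing Gradients in Distributed SGD by Exploiting Their Temporal Correlation* proposed to predict them from the previous iteration. Its scheme, SignXOR, sends a scalar and a binary vector that marks the signs which repeat. The encoder deliberately distorts the gradient so that this vector has few ones. In experiments this more than halves the traffic. The accompanying theory allows only a distortion probability of order $d^{-2}$ and guarantees no saving. The paper ends with the conjecture that designing quantization and temporal coding together would do better.

This leaves the basic question open. How sparse can the XOR vectors be if the optimizer must still converge at the best possible rate?

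The question also has a meaning outside communication. If a sign reverses between two steps of equal length, the weight returns to its old value. A sparse XOR stream thus describes a method that changes few weights, and the converse holds too (Section 3). So we are asking how many writes to the model are needed at the optimal iteration complexity. Known optimal methods rewrite the whole model in every iteration, because momentum moves all coordinates.

We answer the question for smooth convex objectives in every $\ell_p$ geometry with $p\ge2$. Theorem 1 analyzes a new method, LazyXOR, and Theorem 2 is a matching lower bound. Table 1 summarizes them. In Euclidean geometry, XOR sparsity can save at most a logarithmic factor in the worst case. In every other geometry in this range it saves a polynomial factor. The saving is largest, $\sqrt T$, in the geometry for which sign descent is the steepest descent method.

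Table 1: Cost of accuracy $\varepsilon$ with exact gradients in high dimension, for $LR^2=1$ and without logarithms. The iteration counts are classical. The last two columns are proved here, and one method attains all three.

| Geometry | Iterations $T$ | Writes, XOR ones, or broadcast bits | Fraction of weights written per iteration |
|---|---|---|---|
| $\ell_2$ | $\varepsilon^{-1/2}$ | $d\varepsilon^{-1/2}$ | $1$ |
| $\ell_p$ | $\varepsilon^{-p/(p+2)}$ | $d\varepsilon^{-1/2}$ | $T^{-(1/2-1/p)}$ |
| $\ell_\infty$ | $\varepsilon^{-1}$ | $d\varepsilon^{-1/2}$ | $T^{-1/2}$ |

**Notation:** We write $x[j]$ for a coordinate, $\|x\|$ for the Euclidean norm, $\|x\|_1$ for the $\ell_1$-norm and $\|x\|_0$ for the number of nonzero entries. The normalized $\ell_p$-norm is $|x|_p=(d^{-1}\sum_j|x[j]|^p)^{1/p}$, with $|x|_\infty=\max_j|x[j]|$. Its dual norm is $|\cdot|_*$. For $p\ge2$,
$$\|x\|/\sqrt d\le|x|_p\le|x|_\infty,\qquad \|g\|_1\le|g|_*\le\sqrt d\,\|g\|.$$
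The average over the $n$ workers is $\operatorname{avg}_i$. The constants $c,C$ and those in $O(\cdot)$ are absolute. A tilde hides powers of logarithms.

## 2 RELATED WORK

Temporal prediction of gradients has been studied for momentum SGD (Adikari & Draper, 2021) and with fitted linear predictors (Edin et al., 2024). DIANA (Mishchenko et al., 2019), its accelerated version (Li et al., 2020) and EF21 (Richtárik et al., 2021) compress the difference between a gradient and a stored estimate. Gruntkowska et al. (2025) extend two-way error feedback to non-Euclidean norms for nonconvex objectives. In these analyses, as in those of sparsification (Stich et al., 2018; Wangni et al., 2018), sending a small fraction of the coordinates worsens the noise-free part of the convergence bound. LazyXOR sends a vanishing fraction and loses only a constant.

The rate $T^{-1-2/p}$ is due to Nemirovskii & Nesterov (1985). In high dimension it is optimal up to a factor polynomial in $\min\{p,\ln d\}$ (Guzmán & Nemirovski, 2015). This remains true for randomized methods and unconstrained problems (Diakonikolas & Guzmán, 2020). Balles et al. (2020) identify $\ell_\infty$-smoothness as the natural assumption for sign descent. Accelerated coordinate methods (Nesterov, 2012; Lee & Sidford, 2013) also use sparse directions, but their iteration counts grow with $d$.

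Lower bounds for compressed optimization often restrict the encoder or the method. Mayekar & Tyagi (2020) and Acharya et al. (2021) consider encoders without private memory. Huang et al. (2022) and Islamov et al. (2025) consider zero-respecting methods with an adversarial compressor. Theorem 2 needs neither restriction. It uses random quadratics, as do Simchowitz et al. (2018), together with Carleman's resolvent inequality.

Several parts of our method are borrowed. Acceleration through optimistic online learning and iterate averaging comes from Rakhlin & Sridharan (2013), Cutkosky (2019) and Joulani et al. (2020). The two loops and the pull toward a snapshot follow gradient sliding (Lan, 2016), Katyusha (Allen-Zhu, 2017) and contracting proximal methods (Doikov & Nesterov, 2020). Workers use threshold coding with a residual, as in Strom (2015). Our sparsifier is a coordinated form of importance sampling, related to randomized multilevel estimators (Blanchet & Glynn, 2015). What we add is a friction term that keeps the update directions short, and an analysis showing that such directions can be sparsified without losing the optimal rate.

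## 3 PROPOSED ALGORITHM: LAZYXOR

**Signs and writes:** A SignXOR message is a pair $(a,b)$ with $a>0$ and $b\in\{0,1\}^d$. The decoder replaces its sign vector $s$ by $s'=s\odot(2b-1)$, where $\odot$ is the entrywise product, and moves the model by $-as'$.

Since $s'+s=2s\odot b$, the iterates started at zero lie in the span of the initial sign vector and of vectors supported on the ones of the $b$'s. Conversely, let $v\in\{-1,0,1\}^d$. Let $s'$ and $s''$ both equal $v$ on its support, and equal $-s$ and $s$ respectively elsewhere. Then $s'+s''=2v$. Two messages with at most $2\|v\|_0$ ones therefore move the model by any desired multiple of $v$. An update on a grid is a sum of such vectors, one for each binary digit.

It thus suffices to control the number of writes, $\sum_t\|x_t-x_{t-1}\|_0$.

**Parameters:** The inputs are a budget $T\ge16$, the exponent $p$, and the smoothness, radius and noise constants $L,R,\sigma$ of Section 4. Put
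$$K=\lfloor (T/4)^{1/2+1/p}\rfloor,\qquad m=\lceil K^{(p-2)/(p+2)}\rceil,\qquad H=L+\frac\sigma R\sqrt{\frac{dK^3}{nm}},$$
with $m=K$ if $p=\infty$. Put also
$$\eta=\frac dH,\qquad \rho=\frac R{\sqrt K},\qquad \Delta=\frac\rho\eta,\qquad \nu^2=\frac{R^2m}{K(1+\ln m)},\qquad \delta=\frac{\nu}{Km}.$$
Let $A_t=t(t+1)/2$ and $\gamma_t=2/(t+1)$. Define
$$\Omega(z)=\frac{\|z\|^2}{2\eta}+64LR^2\,|z/R|_p^p,\qquad \Phi(Y)=\arg\min_z\{\Omega(z)+\langle Y,z\rangle\}.$$
For $p=\infty$ the second term of $\Omega$ is the indicator of $[-R,R]^d$, and $\Phi(Y)$ is $-\eta Y$ clipped to this cube. In all cases $\Phi$ acts coordinatewise and is $\eta$-Lipschitz in each coordinate.

---

**Algorithm 1:** LazyXOR

**initialize:** $w_1=0$. On the master, $c_2=Y=0$. On worker $i$, $P^i=\hat V^i=0$. The master mirrors each $\hat V^i$.

**for** $k=2,\dots,K$:

1. **Worker $i$** averages $m$ stochastic gradients at $w_{k-1}$, rounds the result to the nearest $h^i\in(\Delta/K)\mathbb Z^d$, sends $h^i$ and sets $g_0^i=h^i$.
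2. **The master** sets $h=\operatorname{avg}_i h^i$ and $y_k=w_{k-1}-(4\rho/k)\operatorname{sgn}(h)$. All nodes set $x_0=w_{k-1}$.
3. **for** $t=1,\dots,m$, with $\theta=kt/A_m$:
   - (a) **Worker $i$** sets $V^i=P^i+\theta(g^i_{t-1}-h^i)$ and calls $\mathit{track}(V^i,\hat V^i)$.
   - (b) **The master** sets $Y\leftarrow Y+\theta h$, then $z=\Phi(Y+\operatorname{avg}_i\hat V^i)$, then $Y\leftarrow Y+(z-c_k)/(8m\eta)$.
   - (c) **The master** sets $v=\big((1-\gamma_k)y_k+\gamma_kz-x_{t-1}\big)/\gamma_k$. It sets $\tilde v=v$ if $t=1$, and $\tilde v=\mathit{thin}(v)$ otherwise.
   - (d) **The master** rounds each entry of $\gamma_t\gamma_k\tilde v$ randomly and without bias to a neighboring point of $\delta\mathbb Z$, and broadcasts the result. All nodes add it to $x_{t-1}$ to obtain $x_t$.
   - (e) **Worker $i$** draws a stochastic gradient $g^i_t$ at $x_t$ and sets $P^i\leftarrow P^i+\theta(g_t^i-h^i)$.
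4. Set $w_k=x_m$. Let $c_{k+1}$ be the mean of the $m$ vectors $z$ of this block.

**output** $w_K$.

---

**Algorithm 2:** Sparse coding of updates and gradients

**function** $\mathit{thin}(v)$: Draw one number $U$ uniformly from $[0,1]$. For each $j$ let $\pi_j=\min\{1,\max\{v[j]^2/\nu^2,\,1/m\}\}$. In coordinate $j$, output $v[j]/\pi_j$ if $U\le\pi_j$, and $0$ otherwise.

**function** $\mathit{track}(V,\hat V)$: For each $j$ with $|V[j]-\hat V[j]|>\Delta$, send $j$ and the integer $q$ nearest to $(V[j]-\hat V[j])/\Delta$. Both ends add $q\Delta$ to $\hat V[j]$.

---

**Thinning the updates:** The dense momentum move is made once per block, at $t=1$. The other moves are thinned. It is essential that all coordinates share the same $U$. Small entries are amplified strongly when they are kept, and the shared draw confines these large errors to a few iterations. With independent draws in high dimension, some coordinate would have a large error in almost every iteration.

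**Friction:** The last assignment in step (b) pulls $z$ toward its mean over the previous block. This costs a constant in the rate. In return it bounds the total squared length of the directions $v$, and hence the number of entries that survive thinning. As in SignXOR, the optimizer is altered to create predictability.

**Tracking the gradients:** The vector $h^i$ predicts the gradients of worker $i$ throughout a block. The worker reports a coordinate only when its accumulated prediction error has moved appreciably. The sign step that defines $y_k$ pays for the error that remains unreported.

## 4 THEORETICAL GUARANTEES

Worker $i$ holds a convex differentiable $f_i:\mathbb R^d\to\mathbb R$ with
$$|\nabla f_i(x)-\nabla f_i(y)|_*\le L|x-y|_p\quad\text{for all }x,y.$$
The objective $F=\operatorname{avg}_if_i$ has a minimizer $x_*$ with $|x_*|_p\le R$ and value $F_*$. Such a problem is called *admissible*. The product $LR^2$ does not depend on how the norm is normalized.

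Given the past, the errors of the stochastic gradients have mean zero, are independent across workers, and have expected squared Euclidean norm at most $\sigma^2$. We assume no similarity between the $f_i$. The quantity $G=\operatorname{avg}_i\|\nabla f_i(0)\|_1$ enters only through a logarithm.

**Theorem 1.** *Let $2\le p\le\infty$ and $T\ge16$, and put $\chi=\sigma^2dK^3/(H^2R^2m)\in[0,n]$. On every admissible problem, Algorithm 1 draws at most $T$ stochastic gradients per worker and satisfies*
$$\mathbb E F(w_K)-F_*\le C\left(\frac{LR^2}{T^{1+2/p}}+\frac{\sigma R\sqrt d}{\sqrt{nT}}\right).\tag{1}$$
*In expectation:*

1. *the number of writes is $O(dT^{1/2+1/p}\ln T)$;*
2. *the master broadcasts $O(dT^{1/2+1/p}\ln^2T+T)$ bits;*
3. *the average worker sends $O\big((1+\chi)\,dT^{1/2+1/p}\ln(T+TG/(LR))+T\big)$ bits.*

*The broadcasts can also be issued as SignXOR messages. In expectation this takes $O(T\ln(dT))$ messages, containing $O(dT^{1/2+1/p}\ln^2T)$ ones in total.*

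The proof is in Appendix A.1. Since $R\sqrt d$ is the Euclidean radius of the ball $\{|x|_p\le R\}$, the second term of (1) is the usual noise term of uncompressed SGD, with linear speedup in $n$.

**A matching lower bound:** Take exact gradients and $f_i=F$ for all $i$. A *$T$-step method* is a randomized procedure that chooses directions $v_1,\dots,v_T\in\mathbb R^d$ in turn. When choosing $v_{t+1}$, it knows $F$ and $\nabla F$ on the whole span of $v_1,\dots,v_t$. It outputs a point $w$ in the span of all its directions. Its *cost* is $\sum_t\|v_t\|_0$.

The directions are arbitrary and need not lie in the span of past gradients. Any first-order method started at zero fits this model with $v_t=x_t-x_{t-1}$, and its cost is its number of writes. By Section 3, any SignXOR stream fits it with one extra step, at cost $d$ plus the number of ones. This holds for any encoder and step sizes, and also if the decoder adds momentum or weight decay.

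**Theorem 2.** *There is an absolute constant $d_0$ with the following property. Let $2\le p\le\infty$ and $d\ge\max\{T^6,d_0\}$. If a $T$-step method has expected cost at most $N$ on every admissible problem, then on some admissible quadratic*
$$\mathbb EF(w)-F_*\ \ge\ \frac{c\,LR^2}{\min\{p,\ln d\}\,\big(1+N\ln d/d\big)^2}.\tag{2}$$
*Suppose instead that the directions are determined by the random seed and a binary string of expected length at most $B$. Then (2) holds with $B$ in place of $N\ln d$.*

The proof is in Appendix A.2. The second statement covers every protocol that evaluates gradients at a shared model determined by the broadcasts, whatever memory its encoders have. Some condition relating $T$ and $d$ is needed, since $d$ queries of one write each reveal a quadratic.

**Corollary 1.** *Let $0<\varepsilon\le LR^2$. Expected error $\varepsilon$ is attainable simultaneously with*

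- *$O\big((LR^2/\varepsilon)^{p/(p+2)}\big)$ iterations,*
- *$O\big((LR^2/\varepsilon)^{p/(p+2)}+\sigma^2dR^2/(n\varepsilon^2)\big)$ stochastic gradients per worker, and*
- *$\tilde O\big(d\sqrt{LR^2/\varepsilon}\big)$ expected writes or XOR ones.*

*If $d\ge d_0$ and $LR^2/\varepsilon\ge C\min\{p,\ln d\}$, every method with at most $d^{1/6}$ steps needs cost $\tilde\Omega\big(d\sqrt{LR^2/\varepsilon}\big)$.*

*Proof.* Choose $T$ so that the first term of (1) is at most $\varepsilon/2$. Replace each stochastic gradient by a minibatch large enough to do the same for the second term. The lower bound is a rearrangement of (2). $\square$

## 5 CONCLUSIONS AND FUTURE WORK

For smooth convex optimization in high dimension, the XOR stream of an optimal method can have density about $T^{-(1/2-1/p)}$, and no lower. The number of writes has the accelerated dependence $\varepsilon^{-1/2}$ even where the number of iterations cannot.

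The results are theoretical, and we have not tuned the constants or run experiments. The uplink bound is tight up to logarithms for a fixed number of workers in the regime of Theorem 2, since the uplink messages and the seed determine the iterates. Its optimal dependence on $n$ remains open. So do the exact logarithmic factors and the write complexity of nonsmooth and nonconvex problems.

# A APPENDIX

## A.1 PROOF OF THEOREM 1

Assume $F_*=0$. The parameters satisfy $K\ge2$, $m\le K$ and $T/16\le Km\le T/2$. Each worker draws $2(K-1)m\le T$ gradients. All operations have linear growth, so all second moments below are finite.

Index the inner steps in time order by $j=(k,t)$, and write $\theta_j,z_j,v_j$ for their variables. Put
$$b_t=t/A_m,\qquad G_j=\nabla F(x_t),\qquad G_j^-=\nabla F(x_{t-1}),\qquad \bar\sigma^2=\frac{H^2R^2m}{dK^3}\ge\frac{\sigma^2}n.$$
Then $\theta_j=kb_t$ and $\sum_tb_t=1$. Since $b_t\le2/m$,
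$$\sum_j\theta_j^2\le2K^3/m,\qquad \eta\bar\sigma^2\sum_j\theta_j^2\le2HR^2.\tag{3}$$
Sampling and rounding in step 1 contribute at most $\bar\sigma/\sqrt m$ and $\bar\sigma/(2\sqrt m)$ to the error of $h$. Hence
$$\big(\mathbb E\|h-\nabla F(w_{k-1})\|^2\big)^{1/2}\le\frac{3\bar\sigma}{2\sqrt m}=\frac{3HR}{2\sqrt d\,K^{3/2}}.\tag{4}$$

Let $D(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. The standard cocoercivity inequality for convex smooth functions, applied to each $f_i$, gives
$$|\nabla F(x)-\nabla F(y)|_*^2\le\operatorname{avg}_i|\nabla f_i(x)-\nabla f_i(y)|_*^2\le2LD(y,x).\tag{5}$$

**Step 1: the thinning error.** Define $\zeta_j$ by
$$x_t=(1-\gamma_t)x_{t-1}+\gamma_t\big[(1-\gamma_k)y_k+\gamma_k(z_j+\zeta_j)\big].\tag{6}$$
It is the sum of the thinning error and of the rounding error divided by $\gamma_t\gamma_k$. The entries of the latter are at most $\delta Km=\nu$ in absolute value. Given everything before step (c), $\zeta_j$ has mean zero.

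A coordinate kept with probability $\pi=1$ has no thinning error. If $\pi<1$, its value is at most $\nu\sqrt\pi$ in magnitude, so its variance is at most $\nu^2$. Its error is at most $\nu$ if it is dropped. If it is kept, its error is at most $\nu/\sqrt\pi\le\nu/\sqrt{\max\{U,1/m\}}$. This last bound holds for all coordinates at once, and $\mathbb E[1/\max\{U,1/m\}]=1+\ln m$. Therefore
$$\mathbb E|\zeta_j|_\infty^2\le\frac{4R^2m}K,\qquad \mathbb E\|\zeta_j\|^2\le2d\nu^2,\qquad \mathbb E\big[\|\mathit{thin}(v)\|_0\mid v\big]\le\frac dm+\frac{\|v\|^2}{\nu^2}.\tag{7}$$

**Step 2: progress in one block.** Let $\bar x_t$ be the bracket in (6). Then $A_{t-1}(x_t-x_{t-1})=t(\bar x_t-x_t)$, so
$$A_tF(x_t)-A_{t-1}F(x_{t-1})=t\big[F(x_t)+\langle G_j,\bar x_t-x_t\rangle\big]-A_{t-1}D(x_{t-1},x_t).$$
By convexity, the expression in square brackets is at most
$$(1-\gamma_k)\big[F(y_k)-D(y_k,x_t)\big]+\gamma_k\langle G_j,z_j+\zeta_j-x_*\rangle.$$
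Sum over $t$ and multiply by $A_k/A_m$. This gives
$$A_kF(w_k)+S_k\le A_{k-1}F(y_k)+\sum_t\theta_j\langle G_j,z_j+\zeta_j-x_*\rangle,$$
where
$$S_k=\sum_t\Big[A_{k-1}b_tD(y_k,x_t)+\frac{A_kA_{t-1}}{A_m}D(x_{t-1},x_t)\Big]\ge0.$$

With $\alpha=4\rho/k$, smoothness gives for the sign step
$$F(y_k)\le F(w_{k-1})-\alpha\|\nabla F(w_{k-1})\|_1+2\alpha\|h-\nabla F(w_{k-1})\|_1+L\alpha^2/2.$$
We have $\rho k\le A_{k-1}\alpha\le2\rho k$. By (4), the last two terms, weighted by $A_{k-1}$, have total expectation at most $6HR^2+4LR^2$. Also $F(w_1)\le LR^2/2$. With $S=\mathbb E\sum_kS_k$, we obtain
$$A_K\mathbb EF(w_K)+S+\rho\sum_kk\,\mathbb E\|\nabla F(w_{k-1})\|_1\le11HR^2+\mathbb E\sum_j\theta_j\langle G_j,z_j+\zeta_j-x_*\rangle.\tag{8}$$

**Step 3: $S$ controls the changes of the gradients.** Define
$$X=\mathbb E\sum_j\theta_j^2|G_j-G_j^-|_*^2,\qquad \Pi=\mathbb E\sum_j\theta_j\operatorname{avg}_i\|\nabla f_i(x_t)-\nabla f_i(w_{k-1})\|_1.$$
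For $t\ge2$ we have $\theta_j^2\le8A_kA_{t-1}/A_m^2$, and (5) applies directly. For $t=1$ we have $\theta_j^2=k^2/A_m^2\le4A_{k-1}b_1/A_m$ and
$$|G_j-G_j^-|_*^2\le4LD(y_k,x_1)+2L^2(4\rho/k)^2.$$
Summing the two cases,
$$A_mX/L\le16S+32LR^2.\tag{9}$$
The average inside $\Pi$ is at most $\sqrt{2LD(y_k,x_t)}+4L\rho/k$. Cauchy–Schwarz and $k^2\le4A_{k-1}$ give
$$\Pi\le\sqrt{8KLS}+4LR\sqrt K,\qquad\text{hence}\qquad \rho\Pi\le S/4+12LR^2.\tag{10}$$

For any random vectors $e_j$, Young's inequality and (9) give
$$\begin{aligned}\mathbb E\sum_j\theta_j\langle G_j-G_j^-,e_j\rangle&\le\frac{A_mX}{128L}+\frac{32L}{A_m}\mathbb E\sum_j|e_j|_p^2\\&\le\frac S8+\frac{LR^2}4+\frac{64L}{m^2}\mathbb E\sum_j|e_j|_p^2.\end{aligned}\tag{11}$$
Take $e_j=\zeta_j$. Since $\mathbb E\langle G_j^-,\zeta_j\rangle=0$, (7) yields
$$\mathbb E\sum_j\theta_j\langle G_j,\zeta_j\rangle\le S/8+257LR^2.\tag{12}$$

**Step 4: the tracking error.** Put
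$$\phi_j=\frac{z_j-c_k}{8m\eta},\qquad \ell_j=\theta_j\operatorname{avg}_ig_t^i+\phi_j,\qquad \tilde\ell_j=\theta_j\operatorname{avg}_ig^i_{t-1}.$$
When $z_j$ is computed, $Y+\operatorname{avg}_iV^i=\sum_{l<j}\ell_l+\tilde\ell_j$. Let $z_j^\circ$ be the image of this vector under $\Phi$. Tracking ensures $|V^i-\hat V^i|_\infty\le\Delta$, so $|z_j-z_j^\circ|_\infty\le\eta\Delta=\rho$. By (10),
$$\mathbb E\sum_j\theta_j\langle G_j,z_j-z_j^\circ\rangle\le\rho\sum_kk\,\mathbb E\|\nabla F(w_{k-1})\|_1+S/4+12LR^2.\tag{13}$$

**Step 5: regret and friction.** For $p<\infty$ and real $a,b$,
$$|a|^p-|b|^p-p|b|^{p-2}b\,(a-b)\ge2^{2-p}|a-b|^p.$$
Thus moving by $e$ from the minimizer of $\Omega$ plus a linear function increases the value by at least
$$\Gamma(e)=\frac{\|e\|^2}{2\eta}+256LR^2\,|e/(2R)|_p^p.$$
For $p=\infty$ we keep only the first term.

Let $\Psi_j=\Omega+\langle\sum_{l\le j}\ell_l,\cdot\rangle$, let $\hat z_j$ be its minimizer, and let $e_j=z_j^\circ-\hat z_j$. The point $z_j^\circ$ minimizes $\Psi_{j-1}+\langle\tilde\ell_j,\cdot\rangle$. Therefore
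$$\min\Psi_j\ge\min\Psi_{j-1}+\langle\ell_j,z_j^\circ\rangle-\langle\ell_j-\tilde\ell_j,e_j\rangle+\Gamma(e_j).$$
Summing, and using $\min\Omega=0$,
$$\sum_j\langle\ell_j,z_j^\circ-x_*\rangle\le\Omega(x_*)+\sum_j\big[\langle\ell_j-\tilde\ell_j,e_j\rangle-\Gamma(e_j)\big].\tag{14}$$
Here $\Omega(x_*)\le65HR^2$.

Write $\ell_j-\tilde\ell_j=\theta_j(G_j-G_j^-)+\theta_j\xi_j+\phi_j$. The noise assumption and (4) give $\mathbb E\|\xi_j\|^2\le7\bar\sigma^2$. Let
$$Z=\mathbb E\sum_j\|z_j-c_k\|^2.$$
The first term of $\Gamma$ absorbs the noise and the friction. By (3),
$$\mathbb E\sum_j\Big[\langle\theta_j\xi_j+\phi_j,e_j\rangle-\frac{\|e_j\|^2}{2\eta}\Big]\le\eta\,\mathbb E\sum_j\big(\theta_j^2\|\xi_j\|^2+\|\phi_j\|^2\big)\le14HR^2+\frac{HZ}{64md}.$$

For the gradient differences we use (11). With $s=|e_j|_p/(2R)$, the last term of (11) minus the second term of $\Gamma$ equals $256LR^2(s^2/m^2-s^p)$ per step. We claim that
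$$s^2/m^2-s^p\le1/(Km).$$
This is immediate if $s^2\le m/K$. Otherwise $s^{p-2}\ge(m/K)^{(p-2)/2}\ge m^{-2}$ by the choice of $m$, and the left side is nonpositive. For $p=\infty$ we have $s\le1$ and $m=K$, so $s^2/m^2\le1/(Km)$. The expected right side of (14) is therefore at most
$$336HR^2+\frac S8+\frac{HZ}{64md}.$$

We now bound the left side of (14) from below. The point $z_j^\circ$ is determined before $g_t^i$ is drawn, so the stochastic gradients may be replaced by $G_j$ in expectation. For the friction,
$$\langle z_j-c_k,z_j^\circ-x_*\rangle\ge\tfrac14\|z_j-c_k\|^2+\tfrac12\|z_j-x_*\|^2-\tfrac12\|c_k-x_*\|^2-d\rho^2.$$
By Jensen's inequality, $\sum_t\|z_j-x_*\|^2\ge m\|c_{k+1}-x_*\|^2$, so the middle terms telescope over the blocks. Hence
$$\mathbb E\sum_j\langle\phi_j,z_j^\circ-x_*\rangle\ge\frac H{8md}\Big(\frac Z4-\frac{mdR^2}2-mdR^2\Big)\ge\frac{HZ}{32md}-HR^2.$$
Combining the two sides of (14),
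$$\mathbb E\sum_j\theta_j\langle G_j,z_j^\circ-x_*\rangle\le337HR^2+\frac S8-\frac{HZ}{64md}.\tag{15}$$

**Step 6: convergence.** Insert (12), (13) and (15) into (8). The gradient norms cancel, and
$$A_K\mathbb EF(w_K)+\frac S2+\frac{HZ}{64md}\le620HR^2.$$
All three terms are nonnegative. The first gives $\mathbb EF(w_K)=O(HR^2/K^2)$, which is (1). The other two, with (10), give
$$Z=O(mdR^2),\qquad \Pi=O(\sqrt K\,HR).\tag{16}$$

**Step 7: writes.** By (6), for $t\ge1$,
$$x_t=(1-\gamma_k)y_k+\gamma_ku_t,\qquad u_t=A_t^{-1}\sum_{s\le t}s\,(z_{k,s}+\zeta_{k,s}).$$
So $v_j=z_j-u_{t-1}$ for $t\ge2$. The $\zeta_j$ are martingale differences, and $\sum_{s<t}s^2/A_{t-1}^2\le2/t$. By (7) and Jensen's inequality,
$$\mathbb E\|v_j\|^2\le3\,\mathbb E\|z_j-c_k\|^2+\frac3{A_{t-1}}\sum_{s<t}s\,\mathbb E\|z_{k,s}-c_k\|^2+\frac{12d\nu^2}t.$$
Since $\sum_{t\ge s}1/A_t=2/s$, the sum over all steps with $t\ge2$ is at most $9Z+12Kd\nu^2\ln m$. Rounding keeps zero entries at zero. By (7) and (16), the expected number of writes is at most
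$$2Kd+9Z/\nu^2+12Kd\ln m=O\big(dK(1+\ln m)\big).$$
This proves claim 1.

**Step 8: broadcasts.** An integer vector $q\in\mathbb Z^d$ can be sent by Elias coding its number of nonzeros, the gaps between their positions, and their values. For every $Q\ge2$ we have $\ln(1+u)\le\ln(1+Q)+u/Q$. The code length is therefore
$$O\big(1+\|q\|_0\ln Q+(d+\|q\|_1)/Q\big).\tag{17}$$

By (16) and $c_2=0$, every $c_k$ and $z_j$ has expected Euclidean norm at most $R\sqrt d\,K^{O(1)}$. The formula for $x_t$ in Step 7, together with (7) and $\|y_k-w_{k-1}\|\le2\rho\sqrt d$, gives the same bound for every iterate. The broadcast vectors $q=(x_t-x_{t-1})/\delta$ thus satisfy $\mathbb E\|q\|_1\le dK^{O(1)}$. Taking $Q=K^{O(1)}$ in (17) proves claim 2.

The same estimate bounds the expected total number of binary digits of the nonzero entries by $O(dK\ln^2K)$. Each $q$ has $O(\ln(dK))$ digit positions in expectation. The conversion in Section 3 now gives the statement about SignXOR messages.

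**Step 9: the uplink.** Fix a worker. Write $g_t^i-h^i=r_j+\epsilon_j$, where $r_j=\nabla f_i(x_t)-h^i$ and $\epsilon_j$ is the sampling error. The tracked signal at step $j$ is the sum of three parts,
$$B_j=\sum_{l<j}\theta_lr_l+\mathbf 1_{t\ge2}\,\theta_jr_{j-1},\qquad M_j=\sum_{l<j}\theta_l\epsilon_l,\qquad W_j=\mathbf 1_{t\ge2}\,\theta_j\epsilon_{j-1}.$$

Consider one coordinate. Its tracking error is at most $\Delta/2$ at the start and after each report. At the next report the signal has therefore moved by some $I\ge\Delta/2$, and the integer sent has magnitude at most $I/\Delta+1\le3I/\Delta$. Let $I_B,I_M,I_W$ be the absolute increments of the three parts over this interval. One of them is at least $I/3\ge\Delta/6$. The integer is therefore at most
$$9I_B/\Delta+54(I_M^2+I_W^2)/\Delta^2$$
in magnitude.

Sum over reports and coordinates, using $\theta_j\le2\theta_{j-1}$ for $t\ge2$. The $I_B$ sum to at most $5\sum_j\theta_j\|r_j\|_1$. The $I_W^2$ sum to at most $16\sum_j\theta_j^2\|\epsilon_j\|^2$. Reports occur at stopping times of the martingale $M$, so the $I_M^2$ have expected sum at most $\sigma^2\sum_j\theta_j^2$. Moreover, by (16) and $\sigma^2=\chi\bar\sigma^2$,
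$$\operatorname{avg}_i\mathbb E\sum_j\theta_j\|r_j\|_1\le\Pi+K^2\Big(\sigma\sqrt{d/m}+\frac{d\Delta}{2K}\Big)=O\big((1+\chi)\sqrt K\,HR\big).$$
Since $\Delta=HR/(d\sqrt K)$, this and (3) show that the integers reported by the average worker have expected total magnitude $O((1+\chi)dK)$. By (17) with $Q=K$, they take $O((1+\chi)dK\ln K+T)$ bits.

It remains to count the vectors $h^i$. Since $\theta_{k,m}\ge1/m$, telescoping gives $\operatorname{avg}_i\mathbb E\|\nabla f_i(w_k)\|_1\le G+m\Pi$. Hence
$$\operatorname{avg}_i\mathbb E\|Kh^i/\Delta\|_1\le dK^{O(1)}\big(1+\chi+G/(LR)\big).$$
Apply (17) to these $K-1$ messages with $Q=K^{O(1)}(1+G/(LR))$. This proves claim 3. $\square$

## A.2 PROOF OF THEOREM 2

The notation of Appendix A.1 is not used here. We restrict a random matrix to the span explored by the method. Adaptivity bounds the operator norm of the triangular part of this restriction, and low cost bounds its Frobenius norm $\|\cdot\|_F$. The following lemma turns these two bounds into a limit on progress.

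**Lemma 1.** *Let $J$ be a real, strictly upper triangular $M\times M$ matrix with $\|J\|\le1$ and $\|J\|_F^2\le\varphi$. Then for all $a\in\mathbb R^M$,*
$$2\|a\|^2-2\langle a,Ja\rangle\ge\Big(1+\frac1{6\varphi+8}\Big)a[1]^2.$$

*Proof.* The first column of $J$ vanishes, so $u[1]^2\le\|u\|^2-\|Ju\|^2$ for every $u$. Put $v=a-Ja$. The left side of the claim equals $\|v\|^2+\|a\|^2-\|Ja\|^2$, which is at least $\|v\|^2+a[1]^2$. It remains to show that $a[1]^2\le(6\varphi+8)\|v\|^2$.

Taking $u=J^lv$ and telescoping gives $\sum_{l\ge0}(J^lv)[1]^2\le\|v\|^2$.

Next we derive Carleman's inequality in the form we need. For complex $z$ with $|z|=2$, the singular values $s_i$ of $I-zJ$ have product $1$ and satisfy $\sum_is_i^2=M+4\|J\|_F^2$. So $\sum_i(s_i^2-1-\ln s_i^2)\le4\varphi$. Each summand is nonnegative, and hence $\|(I-zJ)^{-1}\|\le e^{1/2+2\varphi}$. Cauchy's estimate now gives $\|J^l\|\le2^{-l}e^{1/2+2\varphi}$.

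With $l_0=\lceil3\varphi\rceil+2$, it follows that $\sum_{l\ge l_0}\|J^l\|\le1$. Since $a=\sum_{l\ge0}J^lv$, we get $|a[1]|\le(\sqrt{l_0}+1)\|v\|$. Finally $(\sqrt{l_0}+1)^2\le2l_0+2\le6\varphi+8$. $\square$

**The instance.** Let $\kappa=1+N\ln d/d$, or $\kappa=1+B/d$ for the second statement. The cost never exceeds $dT$, so it suffices to treat $\kappa\le1+T\ln d$. Let $k=\lceil C_1\kappa\rceil$ for an absolute constant $C_1$ fixed in Step 4. Put $\mu=k^{-2}$ and $M=T+1$. Because $T\le d^{1/6}$,
$$\sqrt{M/d}+\sqrt{\ln d/d}+k/d=o(\mu)\quad\text{as }d\to\infty,\tag{18}$$
uniformly in $T$.

Let $W$ be a symmetric $d\times d$ matrix with independent centered Gaussian entries on and above the diagonal. Their variance is $2/d$ on the diagonal and $1/d$ off it. Let $b$ be an independent uniformly random unit vector. Define
$$A=(2+\mu)I-W,\qquad f(x)=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle,\qquad F(x)=\frac{L\lambda^2}{6d}f(x/\lambda),$$
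where $\lambda^2=c_1R^2d/(k\min\{p,\ln d\})$ for a small absolute constant $c_1$.

**Step 1: admissibility and the optimal value.** In a suitable orthonormal basis starting with $b$, the matrix $W$ is tridiagonal. Its diagonal entries are $\mathcal N(0,2/d)$, and its $t$th off-diagonal entry is $d^{-1/2}$ times a chi variable with $d-t$ degrees of freedom (Dumitriu & Edelman, 2002). By (18) and Gaussian concentration, the following hold with probability at least $0.99$:

- all diagonal entries are at most $\mu/6$ in magnitude;
- all off-diagonal entries are at most $1+\mu/6$;
- the first $k$ off-diagonal entries are at least $1-\mu/6$.

On this event $\|W\|\le3$ and $\|A\|\le6$. We use the identity
$$2\|a\|^2-2\sum_ta[t]a[t+1]=a[1]^2+\sum_t(a[t]-a[t+1])^2,\qquad a[d+1]=0.$$
Applied to the absolute values of the coordinates of $x$ in this basis, it gives
$$\langle x,Ax\rangle\ge\langle b,x\rangle^2+\tfrac\mu2\|x\|^2.\tag{19}$$
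Applied to $a[t]=\max\{0,1-(t-1)/k\}$, it gives
$$\langle a,Aa\rangle\le1+1/k+\tfrac32\mu k\le1+3/k.$$
Let $\bar x=A^{-1}b$ and $\beta=\langle b,\bar x\rangle$. Then $\beta\ge a[1]^2/\langle a,Aa\rangle\ge1-3/k$, so
$$\min f=-\beta/2\le-\tfrac12(1-3/k).\tag{20}$$
By (19), $\frac\mu2\|\bar x\|^2\le\beta-\beta^2\le1-\beta\le3/k$. Thus $\|\bar x\|^2\le6k$.

By rotation invariance, $\bar x/\|\bar x\|$ is uniform on the sphere. Its $|\cdot|_p$-norm is therefore at most $C\sqrt{\min\{p,\ln d\}/d}$ with probability at least $0.99$. For small $c_1$ this gives $|\lambda\bar x|_p\le R$. The Hessian of $F$ lies between $0$ and $(L/d)I$, so $F$ is $L$-smooth for $|\cdot|_p$. Hence $F$ is admissible with probability at least $0.98$.

**Step 2: adaptivity bounds the operator norm.** Run the method on $F$, extending it arbitrarily to answers that no admissible function gives. Condition on its seed and on $b$.

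Apply Gram–Schmidt to $b,v_1,\dots,v_T$ to obtain $q_1=b,q_2,\dots,q_M$. If some $v_t$ lies in the span of the preceding $q$'s, use instead the first coordinate vector outside that span. This adds at most $T$ to the cost. Each $q_{t+1}$ is a function of $Wq_1,\dots,Wq_t$, and the output lies in the span of the $q_t$. Let $Q=[q_1,\dots,q_M]$, and write
$$Q^\top WQ=J+J^\top+E,$$
with $J$ strictly upper triangular and $E$ diagonal.

Given $Wq_1,\dots,Wq_{t-1}$, the compression of $W$ to the orthogonal complement of $q_1,\dots,q_{t-1}$ is again a symmetric Gaussian matrix with the same entry variances. This follows by induction from rotation invariance and the independence of the entries. Let $g_t$ be the component of $Wq_t$ orthogonal to $q_1,\dots,q_t$. Conditionally on the past, $g_t$ is Gaussian with covariance $I/d$ on that complement, and $E_{tt}\sim\mathcal N(0,2/d)$. With $\Gamma=[g_1,\dots,g_M]$, we have $J=\Gamma^\top Q$.

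Let $U$ be an independent upper triangular $M\times M$ matrix with $\mathcal N(0,1/d)$ entries. Each column of $\Gamma+QU$ is $\mathcal N(0,I/d)$ given the past. So this $d\times M$ matrix has independent $\mathcal N(0,1/d)$ entries. Its norm exceeds $1+\sqrt{M/d}+u/\sqrt d$ with probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001). Also $\mathbb E\|U\|+\mathbb E\|E\|=O(\sqrt{M/d})$. By (18), with probability at least $0.99$,
$$\|J\|\le1+\mu/3,\qquad \|E\|\le\mu/3.\tag{21}$$

**Step 3: low cost bounds the Frobenius norm.** Let $N'=\lceil10N\rceil+T$. Let $\mathcal P$ be the set of orthogonal projectors onto the column spaces of full-rank matrices $X=[b,v_1,\dots,v_T]$ with $\sum_t\|v_t\|_0\le N'$. This set does not depend on $W$.

There are at most $(dT+1)^{N'}$ support patterns. For a fixed pattern, the entries of $X(X^\top X)^{-1}X^\top$ are ratios of polynomials of degree at most $2M$ in at most $N'$ variables, with positive denominator. The positions of all entries relative to the grid $d^{-2}\mathbb Z$ are determined by the signs of at most $3d^4$ polynomials of this degree.

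Any $s$ real polynomials of degree at most $D$ in $N'$ variables realize at most $(CDs)^{N'}$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Pollack & Roy, 1993). Choose one projector for each pattern that occurs. We obtain $\exp(O(N'\ln d))$ projectors, and every member of $\mathcal P$ is within $1/d$ of one of them in Frobenius norm.

For a fixed projector $P$ of rank $M$, the variable $\frac d2\|PWP\|_F^2$ is chi-squared with $r=M(M+1)/2$ degrees of freedom. It exceeds $2r+3u$ with probability at most $e^{-u}$ (Laurent & Massart, 2000). Take a union bound over the chosen projectors, and use
$$\|PWP-P'WP'\|_F\le2\|W\|\,\|P-P'\|_F.$$
Outside an event of probability $0.01$, whenever $\|W\|\le3$,
$$\sup_{P\in\mathcal P}\|PWP\|_F^2\le C\Big(1+\frac{M^2+N'\ln d}d\Big)\le C_2\kappa.$$
The constant $C_2$ does not depend on $C_1$. In particular, $\|J\|_F^2\le C_2\kappa$ whenever the cost is at most $10N$.

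For the second statement of the theorem, strings of length at most $10B$ produce fewer than $2^{10B+1}$ projectors, given the seed and $b$. The union bound applies to them directly and gives the same conclusion.

**Step 4: conclusion.** By Markov's inequality, the probability that $F$ is admissible and the cost exceeds $10N$ is at most $0.1$. The same holds for string length and $10B$. So with probability at least $0.8$, the function $F$ is admissible, (20) and (21) hold, and $\|J\|_F^2\le\varphi:=C_2\kappa$.

On this event put $J_0=J/(1+\mu/3)$. For $x=Qa$, (21) and Lemma 1 give
$$\langle x,Ax\rangle\ge(1+\mu/3)\big(2\|a\|^2-2\langle a,J_0a\rangle\big)\ge\Big(1+\frac1{6\varphi+8}\Big)a[1]^2.$$
Since $\langle b,x\rangle=a[1]$, every $x$ in the explored span satisfies
$$f(x)\ge-\frac12\Big(1-\frac1{6\varphi+9}\Big).$$
Choose $C_1$ so that $k\ge6(6\varphi+9)$. By (20), $f(x)-\min f\ge3/(2k)$ on the span. Therefore
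$$F(w)-F_*\ge\frac{L\lambda^2}{4dk}\ge\frac{c\,LR^2}{\min\{p,\ln d\}\,\kappa^2}.$$
Averaging over the admissible instances yields one on which the expected error satisfies (2). $\square$
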